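# Recursive Feature Elimination in Support Vector Machines: A Square-Root Law for Instability in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many of the features selected by recursive feature elimination (RFE) in a linear support vector machine change when one observation is deleted. The data are Gaussian, the number of features $d$ is proportional to the sample size $n$, more than $n$ features are retained, and every round refits the same sample. With $T$ rounds and the classical weight criterion, deleting one support vector changes $d^{1-2^{-T}+o(1)}$ selected features. For this criterion and for risk-RFE there is a sharp transition at $\log_2\log d$ rounds. Below it a vanishing fraction of the selection changes. Above it, and in particular when features are removed one at a time, a constant fraction of the selection and of the predictions changes.

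## 1. Introduction

Many classification studies record more features than subjects, and the list of retained features is often reported as a finding in its own right. A minimal requirement on such a list is that it should not hinge on any one subject.

A standard way to produce the list is the recursive feature elimination of Guyon et al. [7]. It fits a support vector machine (SVM), discards the features with the smallest weights, and repeats. Dasgupta, Goldberg and Kosorok [5] introduced risk-RFE, which ranks features by the increase in regularized risk, and proved it consistent when a gap in risk separates signal from noise. They left open its use in "large $p$, small $n$" problems. Both papers regard removing one feature per round as the basic algorithm, and larger batches as a computational shortcut. We show that in high dimensions the number of rounds decides whether the output is stable at all.

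Breiman [3] argued, by heuristics and simulation, that subset selection can react strongly to a single observation. Haury et al. [8] found RFE gene lists less reproducible than those of simple filters. The existing theory does not explain this difference. Xu et al. [13] show that sparse methods are unstable on worst-case data, and [14] gives limits that apply to every accurate selector. On Gaussian data in proportional dimension, the support of the elastic net changes in only $o(d)$ places when an observation is deleted [2]. Other work stabilizes selection by bagging [1, 10]. None of these results measures the effect of the recursion itself.

The difficulty is that every round depends on all earlier rounds through the same data. State evolution methods treat a limited number of exact refits [4], whereas RFE may use a number proportional to $d$. Moreover, in backward elimination every surviving feature enters every fit. Our main contributions are the following.

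(1) We **find the exact cost of a round**. Each round replaces the fraction of changed features by its square root, so one, two and three rounds change about $d^{1/2}$, $d^{3/4}$ and $d^{7/8}$ features.

(2) We **locate a sharp transition** at $\log_2\log d$ rounds, for both criteria. Beyond it, one observation changes a constant fraction of the selected features and of the predictions.

(3) We **give a method for analyzing backward elimination with any number of refits** and a nonsmooth loss. It moves one feature while leaving the whole elimination path of the others exactly unchanged.

The method draws on the leave-one-out technique [6], on resampling Gaussian data given a Gram matrix [9], and on the switching method of combinatorics [11].

Section 2 states the results. Sections 3 and 4 collect the tools, Section 5 proves the main theorem, and Section 6 discusses its scope. The lemmas are proved in the Appendix.

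## 2. The recursive feature elimination algorithm and its stability

### 2.1. The problem description

We observe $n$ independent pairs $(X_a,Y_a)$ with $Y_a\in\{-1,1\}$ and $X_a\mid Y_a\sim N(Y_a\mu,I_d)$. For a set $A$ of features, the linear SVM is $f(x)=\langle w,x\rangle/\sqrt d$, where $w=w(A)$ minimizes
$$\tfrac12|w|^2+\sum_a L\big(Y_af(X_a)\big)$$
over vectors supported on $A$. The minimum $\mathcal R(A)$ is, up to scale, the regularized empirical risk of [5].

**Condition 1.** For fixed $\kappa\in(0,1)$ and $\beta\ge0$,
$$(1+\kappa)n\le m\le(1-\kappa)d,\qquad d\le n/\kappa,\qquad \max_j|\mu_j|\le\beta/\sqrt n,$$
where $m$ is the number of features to be retained. The loss is fixed and is one of the following.

- The hinge loss $\Lambda(1-t)_+$, with $\Lambda_0\le\Lambda\le\infty$ for a constant $\Lambda_0(\kappa,\beta)$. The value $\Lambda=\infty$ gives the hard margin SVM.
- The squared hinge loss $\frac\Lambda2(1-t)_+^2$, with $0<\Lambda<\infty$.
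- The squared loss $\frac\Lambda2(1-t)^2$, with $0<\Lambda<\infty$.

Any number of the features may be relevant, from none to all.

### 2.2. The feature elimination algorithm

**Algorithm 1** (RFE in $T$ rounds, $1\le T\le d-m$). Start with $A_0=\{1,\dots,d\}$. For $r=0,\dots,T-1$:

STEP 1: Give each $j\in A_r$ the score
$$S_j^r=|w_j(A_r)|\quad\text{(Guyon's RFE)},\qquad\text{or}\qquad S_j^r=\sqrt{2\{\mathcal R(A_r\setminus\{j\})-\mathcal R(A_r)\}}\quad\text{(risk-RFE)}.$$

STEP 2: Let $A_{r+1}$ consist of the $d-\lfloor(r+1)(d-m)/T\rfloor$ features with the highest scores, with ties broken by index.

Output $A_T$ and the machine fitted on it.

The choice $T=1$ is a single ranking, and $T=d-m$ removes one feature at a time. *Run 1* applies the algorithm to the full sample, and *run 2* applies it with the first observation deleted. We study
$$N=|A_T^1\setminus A_T^2|,$$
the number of selected features that are replaced.

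### 2.3. Heuristics on why each round takes a square root

Suppose the runs differ in a fraction $D$ of their features. The effects of these features on a common feature add with random signs, so its two weights differ by about $\sqrt D$. A fraction $\sqrt D$ of the features lies that close to the cutoff, and these may be treated differently in the next round. One observation acts like $D=1/d$.

A proof must show that the disagreements neither cancel nor heal, and it must do so although the surviving features have been selected using the data.

### 2.4. Stability results for RFE

Let $\mathcal S$ be the event that the deleted observation is a support vector of the initial fit, meaning that its dual coefficient is nonzero.

**Theorem 1.** *Assume Condition 1. Then $\liminf P(\mathcal S)>0$. For every $\varepsilon\in(0,1/4)$ and $\delta>0$ there is $\eta>0$ such that, for all large $n$, every $T$ and either criterion:*

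1. $P\big(\mathcal S\text{ and }N<\eta\, d^{\,1-(1/2+\varepsilon)^T}\big)\le\delta$;
2. $P\big(N>\eta^{-1}d^{\,1-\chi(1/2-\varepsilon)^T}\big)\le\delta$, *where $\chi=1$ for Guyon's RFE and $\chi=2/3$ for risk-RFE.*

**Corollary 2.** *Assume Condition 1 and fix $\varepsilon>0$.*

1. *For Guyon's RFE and fixed $T$, $\log N/\log d\to1-2^{-T}$ in probability given $\mathcal S$.*
2. *For either criterion and $T\le(1-\varepsilon)\log_2\log d$, $N/d\to0$ in probability.*
3. *For either criterion and $T\ge(1+\varepsilon)\log_2\log d$, both $N/d$ and the probability that the two final classifiers disagree at a new point are bounded away from zero in probability given $\mathcal S$.*

**Remark 1.** Some restriction like $\mathcal S$ is needed, since an observation that is never a support vector has no effect.

**Remark 2.** Correlation between features is a common explanation for unstable lists. Here the features are independent within each class, and every fit is well conditioned. The instability comes from the recursion.

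The proofs are given in Section 5.

## 3. Fits, scores and protected runs

The letters $c,C$ denote positive constants that do not depend on $n$, $T$ or $\mu$. "With high probability" means with probability $1-o(1)$, uniformly in $T$ and $\mu$.

### 3.1. The dual problem

Let $Z$ be the $n\times d$ matrix with entries $Y_aX_{aj}$. Its columns $z_j\sim N(\mu_j\mathbf 1,I_n)$ are independent. By duality,
$$\mathcal R(A)=-\min_{\alpha\in\Omega^n}Q_A(\alpha),\qquad Q_A(\alpha)=\tfrac12\alpha^\top K_A\alpha-\mathbf 1^\top\alpha,\qquad K_A=\frac{Z_AZ_A^\top}{d}+\nu I.$$
For the three losses, $(\Omega,\nu)$ equals $([0,\Lambda],0)$, $([0,\infty),1/\Lambda)$ and $(\mathbb R,1/\Lambda)$. Deleting the first observation adds the constraint $\alpha_1=0$.

Write $\alpha(A)$ for the minimizer and $v=\alpha/\sqrt d$, so that $w_j=\langle z_j,v\rangle$ for $j\in A$. Observation $a$ is a *margin point* if $\alpha_a$ is nonzero and interior to $\Omega$. In that case $(K_A\alpha)_a=1$.

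The features in $A_r$ are *active* at round $r$. Superscripts $i,r$ indicate the run and the round, with $r=T$ for the final fit. The *threshold* $b_r$ is the largest score removed in round $r$.

Call a set of features *large* if it has at least $(1+\kappa/4)n$ elements. Let $\mathcal G$ be the event that $\|Z\|\le C\sqrt d$ and $Z_AZ_A^\top\succeq cdI$ for every large $A$. It has high probability (Appendix A.1). All statements and expectations in this section are restricted to $\mathcal G$.

**Lemma 3.** *There is $c_1>0$ such that, for either sample, all large $B\subset A$ and $U=A\setminus B$:*

*(i) $\mathbf 1^\top\alpha(A)\ge cn$ and $|\alpha(A)|\le C\sqrt n$. At least $10c_1n$ coordinates of $\alpha(A)$ lie in $[c,\sup\Omega-c]$.*

*(ii) $\langle Z_U^\top v(B),w_U(A)\rangle\ge|w_U(A)|^2$ and $|\alpha(A)-\alpha(B)|\le C|w_U(A)|$. Also*
$$\tfrac12|w(A)-w(B)|^2\le\mathcal R(B)-\mathcal R(A)\le C|w_U(A)|^2.$$

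*(iii) $|\alpha^1(A)-\alpha^2(A)|\le C\min\{|\alpha_1^1(A)|,\ |1-(K_A\alpha^2(A))_1|\}$.*

*(iv) If $|A|\ge m$ and $x\in\mathbb R^n$, at least $cn$ features $l\in A$ satisfy $c|x|\le|\langle z_l,x\rangle|\le C|x|$.*

### 3.2. The score as a function of the column

Fix $K_A$ with $|A|\ge m$. Call $z\in\mathbb R^n$ *admissible* if $K_A-zz^\top/d\succeq c_0I$, for a small constant $c_0$. Every point within $o(\sqrt d)$ of $z_j\cos\varphi+z_l\sin\varphi$, for distinct $j,l\in A$, is admissible.

Put $w(z)=\langle z,v\rangle$. For Guyon's RFE let $S(z)=|w(z)|$ and $\bar v=v$. For risk-RFE let $\sqrt d\,\bar v$ minimize $Q_z(\alpha)=Q_A(\alpha)-\langle z,\alpha\rangle^2/(2d)$, and let $S(z)^2/2=\min Q_A-\min Q_z$. In both cases $S(z_j)$ is the score of $j$. Put $\bar w=\langle z,\bar v\rangle$.

**Lemma 4.** *For admissible $z$, the numbers $w$ and $\bar w$ have the same sign, $|w|\le S\le|\bar w|\le C|w|$, and $|\bar v-v|\le C|w|/\sqrt d$. If $z+y$ is also admissible, then*
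$$\tfrac12S(z+y)^2=\tfrac12S(z)^2+\bar w\langle y,\bar v\rangle+O\big(\langle y,\bar v\rangle^2+\bar w^2|y|^2/d\big).\tag{1}$$

We record some consequences. At least $m$ features have score at least $b_s$, so $b_s\le C$. Telescoping Lemma 3(ii) gives, for $r<r'$,
$$|\alpha^r-\alpha^{r'}|^2+|w^r-w^{r'}|^2\le Cd\,\frac{r'-r}{T}\max_{r\le s<r'}b_s^2.\tag{2}$$

Let $f_r=(Zw^{2,r})_1/\sqrt d$. Given the other observations, $f_r$ is Gaussian with bounded mean and variance of order one. If $A_r^1\cap A_r^2$ is large, Lemma 3(ii) and (iii), applied through the intersection, give
$$|\alpha^{1,r}-\alpha^{2,r}|\le C\big(|w^{1,r}_{A_r^1\setminus A_r^2}|+|w^{2,r}_{A_r^2\setminus A_r^1}|+|1-f_r|\big).\tag{3}$$
If $0<|\alpha_1^{1,0}|\le x\le1$, the first observation is a margin point, and Lemma 3(iii) gives $|1-f_0|\le Cx$. Hence
$$P(0<|\alpha_1^{1,0}|\le x)\le Cx.\tag{4}$$

By (1), the *signed score* $\sigma=\operatorname{sign}(w)S$ has gradient $(|\bar w|/S)\bar v$ where $w\ne0$. Take $u=C\mathbf 1/\sqrt n$, so that $2\le\langle u,v\rangle\le C$ for every fit. While $|w|\le d^{1/4}$, the function $\tau\mapsto\sigma_r(z+\tau u)$ increases with slope between $1$ and $C$. Its *critical level* $\lambda_r(z)$ is the value of $\tau$ at which it equals $b_r$. At that point $0\le w\le C$, so
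$$\lambda_r(z)=-\frac{\langle z,v^r\rangle}{\langle u,v^r\rangle}+O(1),\qquad \nabla\lambda_r(z)=-\frac{v^r}{\langle u,v^r\rangle}+O(d^{-1/2}).\tag{5}$$

### 3.3. Protected runs

For $|\mathcal B|\le m$, the run *protecting* $\mathcal B$ is Algorithm 1 with all removals taken from outside $\mathcal B$. We use three facts.

- Its active sets, dual vectors and thresholds, and its scores outside $\mathcal B$, depend on $Z_{\mathcal B}$ only through $Z_{\mathcal B}Z_{\mathcal B}^\top$.
- It agrees with the actual run until that run removes a member of $\mathcal B$.
- No such removal occurs while all members of $\mathcal B$ score strictly above its thresholds, and one does occur once a member scores strictly below.

A *$\Delta$-partition* of an interval of at least $\Delta T$ rounds divides it into consecutive *cells*, each with between $\lceil\Delta T\rceil$ and $2\lceil\Delta T\rceil-1$ rounds. There are at most $1/\Delta$ cells, each of diameter at most $2\Delta T$. For a cell $\mathcal C$, put $M_{\mathcal C}=\max_{r\in\mathcal C}b_r$.

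A feature $j\in A_T$ is *regular* for the partition if $|w_j^r-w_j^{r'}|\le\Delta^{1/8}M_{\mathcal C}$ within each cell $\mathcal C$. It is *$s_0$-sturdy* if
$$\min_{r<T}(S_j^r-b_r)\ge s_0,\qquad \max_{r\le T}|w_j^r|\le1/s_0,\qquad |\mathbf 1^\top z_j|\le\sqrt n/s_0.$$

**Lemma 5.** *The following hold for either run.*

*(i) Let $V$ be one of the vectors $w^{i,r}$, or a difference of two of them. Let $A$ be the intersection of the corresponding active sets, and $\bar V=|V|/\sqrt d$. For every $p\ge1$,*
$$\mathbb E\Big[\sum_{j\in A}|V_j/\bar V|^p;\ |A|\ge n\Big]\le C_p\,d.$$

*(ii) With high probability, $|w_J^r|^2\ge cx^4|J|$ for all $r\le T$, all $x\ge d^{-2/3}$ and all $J\subset A_r$ with $|J|\ge xd$.*

*(iii) If $\tilde b$ is a function of $K_{A_r}$ and $b_r$, then for $\gamma\in(0,1)$,*
$$\mathbb E\,\#\{j\in A_{r+1}:\ \big||w_j^r|-\tilde b\big|\le x\}\le C_\gamma\, x^{1-\gamma}d.$$

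*(iv) For a $\Delta$-partition, the expected number of irregular features is at most $C\sqrt\Delta\,d$. On the event in (ii), $M_{\mathcal C}\ge c\Delta^2$ for every cell, provided $\Delta\ge d^{-1/2}$.*

*(v) For every $\delta>0$ there is $s_0>0$ such that, with probability at least $1-\delta-o(1)$, all but $\kappa n/8$ features of $A_T$ are $s_0$-sturdy.*

The next lemma is needed only for the upper bound.

**Lemma 6.** *For risk-RFE, with high probability, every round of either run has a number $\tilde b$, determined by $K_{A_r}$ and $b_r$, with the following property. For each $x\ge d^{-1/3}$, apart from $C/x^2$ exceptions, the retained features have $|w_j^r|\ge\tilde b-x$ and the removed features have $|w_j^r|\le\tilde b+x$.*

## 4. Moving a single feature

Translating a column by $\xi$, with the dual vectors held fixed, changes its weight at round $r$ by $\langle\xi,v^r\rangle$. We first show that this change can be prescribed at selected rounds.

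**Lemma 7.** *With high probability, the following holds simultaneously for all choices of the sets involved. Let $B,U,J$ be disjoint sets of features with $|U|,|J|\le c_1n$. Let $\mathcal M$ be a set of at least $5c_1n$ observations. Let $\mathcal O$ be a set of at most $c_1n$ rounds of one run, at which all of $J$ is inactive.*

*Then for each $g\in\mathbb R^J$ there is $\xi$ with $|\xi|\le C|g|$, orthogonal to $v^r$ for $r\in\mathcal O$, such that*
$$\langle\xi,\alpha(A)\rangle=\langle g,w_J(A)\rangle$$
*for every fit, to either sample, with $B\subset A\subset B\cup U\cup J$ whose margin points include $\mathcal M$.*

To find common margin points we use the Rademacher–Menshov argument. Let $\mathcal N$ be a set of rounds of diameter at most $xT$, and let $q\in\mathcal N$. Split the increments along $\mathcal N$ into dyadic blocks. By Cauchy–Schwarz and (2),
$$\sum_a\max_{r\in\mathcal N}|\alpha_a^r-\alpha_a^q|^2\le Cnx\log^2(2|\mathcal N|).\tag{6}$$
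Thus all but $Cnx\log^2(2|\mathcal N|)$ of the $10c_1n$ observations given by Lemma 3(i) at round $q$ are margin points throughout $\mathcal N$.

**Lemma 8.** *Suppose $\mathcal G$ and the events of Lemmas 5(ii) and 7 hold. Let $1/\log d\le h\le c$, $\ell=\lfloor hT\rfloor$ and $0\le r_0<T-\ell$. There is $\zeta$ with $|\zeta|\le Ch^{-11}$ such that*
$$\langle\zeta,v^{1,r_0}\rangle\le-1/h,\qquad \langle\zeta,v^{1,r}\rangle\ge-1\quad\text{whenever }|r-r_0|>\ell.$$

The last lemma carries out the translation. It spreads a compensating change over many other columns, so that no Gram matrix along a protected run is altered.

**Lemma 9.** *Fix $j\in\mathcal B$ with $|\mathcal B|\ge(1+\kappa/2)n$. Let $\vartheta\in\mathbb R^n$ be a measurable function of $\Gamma=Z_{\mathcal B}Z_{\mathcal B}^\top$ and $Z_{\mathcal B^c}$. For $1\le R\le\log d$, let $\mathcal T$ be the event that $\mathcal G$ holds and*
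$$\max\big\{|\vartheta|,\ d\,|\vartheta^\top\Gamma^{-1}z_j|,\ |\mathbf 1^\top z_j|/\sqrt n\big\}\le R.$$
*On $\mathcal T$ there is a map $Z\mapsto Z'$ that preserves $\Gamma$ and $Z_{\mathcal B^c}$, with*
$$z_j'=z_j+\vartheta,\qquad z_l'=z_l-a_l(z_j+z_j')\quad(l\in\mathcal B\setminus\{j\}),\qquad \sum_la_l^2\le CR^2/d.$$
*Moreover, $\mathbb E F(Z)\ge e^{-CR^2}\,\mathbb E[F(Z');\mathcal T]$ for every measurable $F\ge0$.*

## 5. Theoretical results

### 5.1. Additional results

**Definition 1.** The runs are *$D$-separated* on an interval $W$ of rounds if the following holds for some $i\in\{1,2\}$. There is a set $J$ of at most $c_1n$ features, active in run $i$ and inactive in the other run throughout $W$, and a unit vector $g$ with $\langle g,w_J^{i,r}\rangle\ge\sqrt{Dd}$ for all $r\in W$.

Fix $\gamma\in(0,1/200)$ and put $\theta=\frac12+12\gamma$. With each $D$ we associate
$$\Delta=D^\gamma,\qquad h=(\log(1/D))^{-1/48},\qquad \ell=\lfloor hT\rfloor.$$
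A *target after* $W$ is a triple $(t,W^-,W^+)$ of one of the following kinds. All rounds in $W^\pm$ are later than $W$ and smaller than $T$.

- (a) $W^-=W^+=\{t\}$.
- (b) $W^-$ and $W^+$ are intervals, with $\max W^-=t-1$ and $\min W^+=t$.
- (c) $t=T$ and $W^\pm=\emptyset$.

A target of kind (a) or (b) is *met* if the runs are $D^\theta$-separated on $W^-$ or on $W^+$. A target of kind (c) is met if $N\ge D^\theta d$.

Fix $s_0\in(0,1)$. Let $\mathcal H$ be the event that $\mathcal G$ and the events of Lemmas 5(ii) and 7 hold, that $\max_r|f_r|\le\log d$, and that at least $(1+\kappa/2)n$ features are $s_0$-sturdy in both runs.

**Proposition 10.** *There is $\eta>0$ such that the following holds for large $n$, every interval $W\subset[0,T-1]$ of $6\ell+1$ rounds, and every target after $W$.*

*(i) If $d^{-0.6}\le D\le\eta$, then*
$$P(\mathcal H,\ \text{the runs are $D$-separated on }W,\ \text{the target is not met})\le C\sqrt\Delta.$$

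*(ii) If $D=1/d$ and $\min W=0$, then $P(\mathcal H,\ \mathcal S,\ \text{the target is not met})=o(1)$.*

*Proof.* Let $\mathcal F$ be the event to be bounded. Put
$$R=h^{-12}=(\log(1/D))^{1/4},\qquad \rho=\Delta^5\sqrt D,\qquad k=\Delta^7\sqrt D\,d.$$
For small $\eta$, the number $1/h$ is much larger than $1/s_0$, and $e^{CR^2/s_0}$ is smaller than any fixed power of $1/\Delta$.

*Step 1: a counting bound.* Let $t^-=\min W^-$, with $t^-=T$ for kind (c). Define
$$\mathcal D_1=\{j\in A_T^1\setminus A_t^2:\ w_j^{1,r}\ge\Delta^{5/2}\text{ for all }r\in W^+\},$$
$$\mathcal D_2=\{j\in A_t^2\setminus A_{t^-}^1:\ w_j^{2,r}\ge\Delta^{5/2}\text{ for all }r\in W^-\}.$$
On $\mathcal F$ both sets have fewer than $k$ elements. Otherwise $\lceil k\rceil$ of those elements, with constant $g$, would meet the target.

Let $\mathcal E_j$ be the event that $j\in\mathcal D_1\cup\mathcal D_2$, while the corresponding sets for the runs protecting $j$ both have fewer than $k$ elements. Then
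$$\sum_j1_{\mathcal E_j}\le2(k+1).\tag{7}$$
Indeed, among the $j\in\mathcal D_1$ for which $\mathcal E_j$ holds, take one that run 2 removes last. Protecting it leaves run 1 unchanged. Run 2 still removes every other feature that it had removed by the end of that round. So fewer than $k$ other such features exist. The same argument applies to $\mathcal D_2$.

*Step 2: a random translation.* Write $W=[p,p+6\ell]$ and $I=[p+2\ell,p+4\ell]$. Take $\zeta$ from Lemma 8 with $r_0=p+3\ell$. Take $\Delta$-partitions of $I$ for run 1 and of $[0,t-1]$ for run 2. Their cells have diameter at most $\ell$.

In case (i), consider a pair of cells, one from each run. We claim that there are $J$ and $g$ as in Definition 1, with $J$ inactive throughout one cell and active throughout the other, where $\langle g,w_J^r\rangle\ge\sqrt{Dd}$.

If both cells lie in $W$, this is the hypothesis. Otherwise they are at least $\ell+1>hT$ rounds apart. Comparing the sizes of the active sets gives a set $J$ of $\lceil chd\rceil$ features that is active throughout the earlier cell and inactive throughout the later one. Let $g$ be the direction of $w_J$ at the start of the earlier cell. By Lemma 5(ii) and (2), on that cell
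$$\langle g,w_J^r\rangle\ge(ch^{5/2}-C\sqrt\Delta)\sqrt d\ge\sqrt{Dd}.$$

In the cell where $J$ is active, choose a net of at most $D^{-2}+1$ rounds that comes within $D^2T$ of each of its rounds. By (6), the fits on the net have $5c_1n$ common margin points. Apply Lemma 7 with the following choices: $B$ is the last active set of this cell with $J$ removed, $U$ is the difference between its first and last active sets, and $\mathcal O$ is the other cell. Using (2) off the net, we obtain $\xi$ with $|\xi|\le C$ and
$$\langle\xi,v^r\rangle\ge\tfrac12\sqrt D\ \text{ on one cell},\qquad \langle\xi,v^r\rangle=0\ \text{ on the other}.\tag{8}$$

In case (i), put $\vartheta_0=\zeta+\sum x\,\xi$. The sum is over pairs of cells, and the coefficients $x$ are independent and uniform on $[0,\Delta^2]$. In case (ii), put $\vartheta_0=\zeta+x\,\mathbf e_1$, where $\mathbf e_1$ is the first coordinate vector and $x$ is uniform on $\{-1,0,1\}$. In both cases let
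$$\vartheta=\vartheta_0+\tau u,\qquad \tau\ \text{uniform on }[0,R].$$
The auxiliary variables are independent of each other and of the data. We choose $\zeta$ and each $\xi$ of least norm subject to their defining constraints, with a fixed preference between the two orientations in (8). They are then functions of the dual vectors alone, up to round $T$ in run 1 and round $t$ in run 2.

*Step 3: the effect on one feature.* Hold the Gram matrices and thresholds fixed. Let $j$ be sturdy and regular in both runs. Put
$$\lambda^1=\max_{r<T}\lambda_r^1(z_j+\vartheta_0),\qquad \lambda^2=\max_{r<t}\lambda_r^2(z_j+\vartheta_0).$$
By (5), $\lambda_{r_0}^1\ge c/h$, whereas $\lambda_r^1\le C/s_0$ outside $I$. So the first maximum is attained in $I$, and $1\le\max(\lambda^1,\lambda^2)\le R$. Also, if $\tau\ge\lambda^1-1$, the column $z_j+\vartheta$ has weight at least $1$ in run 1 at every round $r<T$ outside $I$.

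By regularity and (2), any translate of $z_j$ by a vector of norm at most $CR$ has weights that vary by at most $(\Delta^{1/8}+CR\sqrt\Delta)M_{\mathcal C}$ on a cell $\mathcal C$. Lemmas 4 and 5(iv) therefore give, for such a translate,
$$\sigma_r\ge b_r\ \text{ throughout a cell}\quad\Longrightarrow\quad w^r\ge c\Delta^2\ \text{ throughout that cell}.\tag{9}$$

We next show that, over the auxiliary variables,
$$P(|\lambda^1-\lambda^2|>\rho)\ge1/3.\tag{10}$$
In case (i), fix a pair of cells. By (5) and (8), the difference of the largest critical levels on the two cells is monotone in the coefficient of their $\xi$, with slope at least $c\sqrt D$ in absolute value. It lies in $[-\rho,\rho]$ with probability at most $C\rho/(\Delta^2\sqrt D)$. Summing over at most $\Delta^{-2}$ pairs gives $C\Delta$, which proves (10).

In case (ii), take $x=0$. Let $r_j\in I$ be the first round attaining $\lambda^1$, and let $\bar\alpha^{(j)}$ be the value of $\sqrt d\,\bar v$ for that round at the point $z_j+\zeta+\lambda^1u$. By (2) and Lemma 4,
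$$|\bar\alpha^{(j)}-\alpha^{1,0}|^2\le C(hd+1).$$
This construction needs only that $\mathcal G$ holds, that $\zeta$ satisfies Lemma 8, and that $j$ is sturdy in run 1. It is equivariant under permutations of the observations. The first coordinate of the difference therefore has mean square at most $Ch$.

By Markov's inequality and (4), we may remove from $\mathcal F$ an event of probability $o(1)$ so that $h^{1/4}\le|\bar\alpha_1^{(j)}|\le h^{-1/4}$ for all but $n/8$ of these $j$. For such $j$, apply (1) with $y=-\operatorname{sign}(\bar\alpha_1^{(j)})\mathbf e_1+2\rho u$. By (9), the linear term is at most $-c\Delta^2h^{1/4}d^{-1/2}$. The remainder is $O(h^{-1/2}/d)$, which is smaller. Hence one of the choices $x=\pm1$ raises $\lambda^1$ by more than $2\rho$. Run 2 ignores the first coordinate, so $\lambda^2$ does not depend on $x$. This proves (10) for these $j$.

For a target of kind (a) we discard a few more features. Since the target is not met, (3) gives $|v^{1,t}-v^{2,t}|\le CD^{\theta/2}$. Hence, for all but $n/8$ features $j$ and every possible $\vartheta$,
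$$|\langle z_j+\vartheta,\ v^{1,t}-v^{2,t}\rangle|\le1/2.\tag{11}$$

Suppose now that $|\lambda^1-\lambda^2|>\rho$ and that $\tau$ lies less than $\rho$ below $\max(\lambda^1,\lambda^2)$. In the run with the smaller maximum, $z_j+\vartheta$ scores above every threshold under consideration. In the other run, look at a round attaining the maximum. There the signed score is below the threshold. It is still positive, by (9) and $\rho\le\Delta^5$, so the feature is removed.

If $\lambda^2>\lambda^1$, the feature qualifies for $\mathcal D_1$, because its run 1 weights outside $I$ are at least $1$. If $\lambda^1>\lambda^2$, it is removed from run 1 by the end of $I$, and it qualifies for $\mathcal D_2$ by (9) or (11). Thus
$$P(z_j+\vartheta\text{ qualifies for }\mathcal D_1\cup\mathcal D_2)\ge\rho/(3R).\tag{12}$$
By Lemma 5(iv), we may remove from $\mathcal F$ an event of probability $C\sqrt\Delta$ so that at most $n/8$ features are irregular. Call what remains $\mathcal F'$. On $\mathcal F'$, (12) holds for at least $5n/8$ sturdy features.

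*Step 4: keeping the rest of the path fixed.* For $l\in A_T^1\cap A_t^2$, let $s_l$ be the minimum of $S_l^r-b_r$ over rounds $r<T$ of run 1 and rounds $r<t$ of run 2. Put $\psi_l=\min(1,s_l/s_0)$, and put $\psi_l=0$ for all other $l$.

Form a random set $\mathcal B$ by including each $l$ independently with probability $\psi_l^4$. It contains every feature that is sturdy in both runs. With probability at least $1/2$,
$$\sum_{l\in\mathcal B}\psi_l^{-4}\le2d.\tag{13}$$
For arbitrary data, let $\pi_j(\mathcal B\mid Z)$ be the law of the same construction based on the runs protecting $j$, with $j$ always included. For sturdy $j$ the two laws agree.

Fix $\mathcal B$, and compute $\vartheta$ from the runs protecting $\mathcal B$, taking $\vartheta=0$ if the constraints have no solution. For fixed auxiliary variables, this is a function of $\Gamma$ and $Z_{\mathcal B^c}$. On $\mathcal F'$ it equals the vector of Step 2 whenever $\mathcal B$ has positive probability.

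For every $y$ we have $\sum_{j\in\mathcal B}(y^\top\Gamma^{-1}z_j)^2=y^\top\Gamma^{-1}y\le C|y|^2/d$. Apply this to each summand of $\vartheta$ and use the triangle inequality. It follows that all but $n/8$ features of $\mathcal B$ satisfy $d\sup|\vartheta^\top\Gamma^{-1}z_j|\le CR$, the supremum being over the auxiliary variables. So Lemma 9, with $CR$ in place of $R$, applies to at least $n/2$ features that also satisfy (12).

Take such a $j$ and assume (13). By Lemma 4, moving $z_l$ along $z_j+z_j'$ changes any of its scores $S$ at rate at most $C(R+S)$. Since the thresholds are bounded,
$$\psi_l'\ge\psi_l-CR|a_l|/s_0.$$
By (13), $R|a_l|/(s_0\psi_l)=o(1)$ uniformly in $l$, and $\sum_l|a_l|/\psi_l\le CR$ by Cauchy–Schwarz. Thus every member of $\mathcal B\setminus\{j\}$ still scores above all the thresholds. The runs protecting $j$ on $Z'$ are therefore the original runs, up to rounds $T$ and $t$. Features outside $\mathcal B$ keep their scores, so
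$$\frac{\pi_j(\mathcal B\mid Z')}{\pi_j(\mathcal B\mid Z)}=\prod_{l\in\mathcal B\setminus\{j\}}\Big(\frac{\psi_l'}{\psi_l}\Big)^4\ge e^{-CR^2/s_0}.$$
On the event in (12), the new data $Z'$ belong to $\mathcal E_j$.

Apply Lemma 9 to $F=1_{\mathcal E_j}\,\pi_j(\mathcal B\mid\cdot)$. Average over the auxiliary variables, and sum over $\mathcal B$ and $j$. By (7),
$$2(k+1)\ \ge\ \sum_jP(\mathcal E_j)\ \ge\ e^{-CR^2/s_0}\,P(\mathcal F')\cdot\frac12\cdot\frac n2\cdot\frac{\rho}{3R}.$$
Hence $P(\mathcal F')\le C\Delta^2Re^{CR^2/s_0}\le\Delta$. ∎

The converse bound concerns a single round. Put $N_r=|A_r^1\setminus A_r^2|$.

**Proposition 11.** *There is $\eta>0$ such that, for $d^{-\chi}\le D\le\eta$ and $r<T$,*
$$P\big(\mathcal G',\ N_r\le Dd,\ N_{r+1}>D^{1/2-4\gamma}d\big)\le CD^\gamma.$$
*Here $\mathcal G'$ is $\mathcal G$, intersected in the case of risk-RFE with the event of Lemma 6.*

*Proof.* Take $p=2/\gamma$. By Lemma 5(i), outside an event of probability $CD^\gamma$ we have $\sum_j|w_j^{i,r}|^p\le D^{-\gamma}d$ for both runs, and $|1-f_r|\le D^{-\gamma}$. By Hölder's inequality, any $Dd$ of the weights then have squared norm at most $D^{1-2\gamma}d$. So (3) shows that $V=w^{1,r}-w^{2,r}$ satisfies $\bar V\le CD^{1/2-\gamma}$.

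Put $x=D^{1/2-2\gamma}$. By Lemma 5(i), the expected number of common features with $|V_j|>x$ on this event is at most $Cxd$.

Let $\tilde b^i=b_r^i$ for Guyon's RFE, and take $\tilde b^i$ from Lemma 6 for risk-RFE. In the latter case $x\ge d^{-1/3}$, so that lemma has at most $Cxd$ exceptions. Suppose $\tilde b^1\ge\tilde b^2$. The other case is symmetric, since the active sets have equal size. Apart from the exceptions, a common feature kept by run 1 and removed by run 2 has either $|V_j|>x$ or
$$\tilde b^1-x\le|w_j^{1,r}|\le\tilde b^1+2x.$$
By Lemma 5(iii), the expectation of $N_{r+1}$ on our event is at most $Dd+Cx^{1-\gamma}d\le CD^{1/2-3\gamma}d$. Markov's inequality completes the proof. ∎

### 5.2. Proof of Theorem 1 (from Section 2.4)

Lemma 3(i) and exchangeability give $\liminf P(\mathcal S)>0$.

(1) Choose $\gamma$ so small that $\theta^{1-\gamma}\le\frac12+\varepsilon$. If $N\ge\kappa n/4$, the required bound holds. Otherwise $|A_T^1\cap A_T^2|\ge(1+3\kappa/4)n$. By Lemma 5(v), we can then choose $s_0$ so that $\mathcal H$ holds outside an event of probability $\delta/2+o(1)$.

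Put $D_k=d^{-\theta^k}$, with associated $h_k$ and $\ell_k$. Lay out consecutive windows as follows.

- Stage $0$ is the window $[0,6\ell_0]$.
- Stage $k\ge1$ is the next single round if $\ell_k=0$.
- Otherwise stage $k$ consists of the next two windows of $6\ell_k+1$ rounds each.

Stage $k$ ends by round $k+13\sum_{i\le k}\ell_i$. The numbers $h_k$ form a geometric sequence. Hence, for small $\eta$,
$$13\sum_{k:D_k\le\eta}h_k\le\gamma,\qquad C\sum_{k:D_k\le\eta}D_k^{\gamma/2}\le\delta/8.$$

Let $k_*$ be the last stage that has $D_k\le\eta$ and ends before round $T$. Apply Proposition 10 to each window of the stages $0,\dots,k_*$. The target is the next stage, except at stage $k_*$, where it is of kind (c). Outside an event of probability $\delta/4+o(1)$, on $\mathcal H\cap\mathcal S$ we obtain
$$N\ge D_{k_*+1}\,d.$$
Either $D_{k_*+1}>\eta$, or stage $k_*+1$ reaches round $T$. In the second case $k_*+1\ge(1-\gamma)T$, so $D_{k_*+1}\ge d^{-(1/2+\varepsilon)^T}$. Both cases give the assertion.

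(2) Choose $\gamma\le\varepsilon/4$ and put $D_r=d^{-\chi(1/2-4\gamma)^r}$. If $D_T>\eta$, then $N\le d<\eta^{-1}D_Td$. Otherwise, since $N_0=0$, Proposition 11 gives $N\le D_Td$ outside an event of probability
$$o(1)+C\sum_{r<T}D_r^\gamma\le o(1)+C\eta^\gamma.$$
This is at most $\delta$ for small $\eta$ and large $n$. ∎

### 5.3. Proof of Corollary 2

The statements about $N$ follow by taking the $\varepsilon$ of Theorem 1 small enough.

For the predictions, suppose $N\ge\eta d$ and let $J=A_T^1\setminus A_T^2$. Lemma 5(ii) gives $|w_J^{1,T}|^2\ge c\eta^5d$. Condition on the label of a new point and on its coordinates outside $J$. The second prediction is then fixed. The first is the sign of a Gaussian variable with variance at least $c\eta^5$, whose mean lies in $[-C,C]$ with probability at least $1/2$. The two predictions therefore differ with probability bounded below in terms of $\eta$. ∎

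## 6. Discussion

The number of rounds in RFE is a statistical tuning parameter. Each additional round takes a square root of the leave-one-out sensitivity, and about $\log_2\log d$ rounds make that sensitivity of constant order. Arguments that need the final predictor to be insensitive to one observation therefore do not apply to RFE run one feature at a time. This is compatible with the consistency results of [5], which concern stopping at a set separated from the remaining features by a gap in risk.

Our results have several limits. They cover the linear kernel, independent Gaussian features, and retained sets larger than the sample. The constant $\eta$ is not explicit. For risk-RFE we obtain the sharp transition, but the factor $2/3$ leaves the exponent at fixed $T$ undetermined.

The protected runs and Lemma 9 apply to any kernel that depends on the data through the Gram matrix, including the Gaussian RBF kernel. Lemma 7, however, uses linearity. It would be interesting to know whether the same law holds for nonlinear kernels, and for $m<n$.

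## Appendix A: Proofs

### A.1. A bound on the smallest singular value

Let $G$ be a $p\times q$ matrix of independent Gaussian entries with unit variance and arbitrary means, where $q+cn\le p\le d$. For a fixed unit vector $a$, bounding the density gives $P(|Ga|\le2x\sqrt d)\le(Cx)^p$. The unit sphere has an $(x/C)$-net of at most $(C'/x)^q$ points. Hence, for $x<1$,
$$P\big(s_{\min}(G)\le x\sqrt d,\ \|G\|\le C\sqrt d\big)\le C^dx^{cn}.\tag{14}$$
A small constant $x$ allows a union bound over exponentially many matrices. Apply this to $Z_A^\top$ for all large $A$. Together with the usual bound on the norm of a Gaussian matrix, this shows that $\mathcal G$ has high probability.

### A.2. Proof of Lemma 3 (from Section 3.1)

On $\mathcal G$ we have $cI\preceq K_B\preceq K_A\preceq CI$.

(i) Compare $\alpha$ with a small constant multiple of $\mathbf 1-\mathbf e_1$. This gives $Q_A(\alpha)\le-cn$, so $\mathbf 1^\top\alpha\ge cn+c|\alpha|^2$, and the first two bounds follow.

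The coordinates below $c/4$ contribute at most $cn/4$ to $\mathbf 1^\top\alpha$. For the hinge loss, those above $\Lambda/2$ contribute at most $2|\alpha|^2/\Lambda$, which is at most $cn/4$ for a suitable $\Lambda_0\ge2$. By Cauchy–Schwarz, a positive fraction of the coordinates lies in between.

(ii) Let $x=\alpha(B)-\alpha(A)$. Adding the two first-order optimality inequalities gives
$$x^\top K_Bx\le\langle Z_Uw_U(A)/\sqrt d,\ x\rangle.$$
This proves the first two claims. The lower bound on $\mathcal R(B)-\mathcal R(A)$ is strong convexity of the primal problem. For the upper bound,
$$\mathcal R(B)-\mathcal R(A)\le Q_A(\alpha(B))-Q_B(\alpha(B))=\tfrac12|Z_U^\top v(B)|^2\le C|w_U(A)|^2.$$

(iii) Put $x=\alpha^1-\alpha^2$ and $g^i=K_A\alpha^i-\mathbf 1$. Optimality gives $g_a^1x_a\le0$ for all $a$, and $g_a^2x_a\ge0$ for $a\ge2$. Therefore
$$c|x|^2\le(g_1^1-g_1^2)x_1\le\min\{C|x||x_1|,\ |g_1^2||x|\}.$$

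(iv) The $\lceil(1+\kappa/4)n\rceil$ smallest values of $|\langle z_l,x\rangle|$, $l\in A$, have sum of squares at least $cd|x|^2$. So the remaining values, of which there are at least $\kappa n/2$, are all at least $c|x|$. Since $\|Z\|\le C\sqrt d$, at most $\kappa n/4$ of them exceed $C|x|$. ∎

### A.3. Proof of Lemma 4 (from Section 3.2)

Only risk-RFE needs an argument. The proof of Lemma 3(ii), with $K_A-zz^\top/d$ in place of $K_B$, gives $w\bar w\ge w^2$ and $|\bar v-v|\le C|w|/\sqrt d$. Substituting each minimizer into the other problem gives $|w|\le S\le|\bar w|$.

Let $\bar\alpha=\sqrt d\,\bar v$. Then
$$Q_z(\bar\alpha)-Q_{z+y}(\bar\alpha)=\bar w\langle y,\bar v\rangle+\tfrac12\langle y,\bar v\rangle^2.$$
At $\bar\alpha$, the gradients of $Q_z$ and $Q_{z+y}$ differ by $\{\bar wy+\langle y,\bar v\rangle(z+y)\}/\sqrt d$. Since $\bar\alpha$ minimizes $Q_z$ and $Q_{z+y}$ is strongly convex, $Q_{z+y}(\bar\alpha)-\min Q_{z+y}$ lies between zero and $C$ times the squared norm of this difference. This proves (1). ∎

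### A.4. Proof of Lemma 5 (from Section 3.3)

For a set $\mathcal B$ of features, let $P_0$ be the law with their means set to zero. The $p$th moment of $dP/dP_0$ under $P_0$ is at most $\exp(p^2\beta^2|\mathcal B|/2)$. By Hölder's inequality,
$$P(\cdot)\le C_\gamma^{|\mathcal B|}\,P_0(\cdot)^{1-\gamma},\qquad 0<\gamma<1.\tag{15}$$
A rotation $Z_{\mathcal B}\mapsto Z_{\mathcal B}O$ preserves $P_0$ and the runs protecting $\mathcal B$, and it rotates the weights on $\mathcal B$. Every event below requires $\mathcal B$ to be active, so on it the protected and actual runs agree.

(i) Take a $k$-tuple of features. A spherically symmetric vector in $\mathbb R^k$ has its first coordinate more than $x$ times larger in modulus than all the others with probability at most $C_kx^{-(k-1)}$. At least $n/2$ features of $A$ have $|V_l|\le C\bar V$. Count the tuples in $A$ whose first member has $|V_j|>x\bar V$ and whose other members are of this kind. By (15) with $\gamma=1/2$,
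$$\mathbb E\big[\#\{j\in A:|V_j|>x\bar V\};\ |A|\ge n\big]\le C_k\,d\,x^{-(k-1)/2}.$$
Take $k>2p+1$ and integrate.

(ii) Rotate a pair $(w_j,w_l)$ through a uniform angle. The event that $|w_l|\ge c$ and $|w_j|$ lies in a given interval of length $y$ has probability at most $Cy$.

Let $k=\lceil\log^2d\rceil$ and rotate $k$ disjoint pairs independently. By (15), the probability that all the pairs are active at round $r$, with $|w_j|\le y$ and $|w_l|\ge c$, is at most $(C\sqrt y)^k$. If $xd/2$ active features have $|w_j|\le y$, Lemma 3(iv) supplies at least $(cxd^2)^k$ such tuples. That event therefore has probability at most $(C\sqrt y/x)^k$, which is at most $2^{-k}$ for $y=cx^2$. A union bound over rounds and dyadic $x$ proves (ii).

(iii) Use the same argument with one pair in $A_{r+1}$. The rotation does not change $\tilde b$.

(iv) Let $\|\cdot\|_4$ refer to the data and a uniformly chosen $j$, restricted to $j\in A_T$. For $r<r'$ in an interval $[a,a']$ whose thresholds have maximum $M$, part (i) and (2) give
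$$\|(w_j^r-w_j^{r'})/M\|_4\le C\sqrt{(r'-r)/T}.$$
By dyadic chaining, the oscillation of $w_j/M$ on the interval has norm at most
$$C\sum_{1\le2^s\le a'-a}\Big(\frac{a'-a}{2^s}\Big)^{1/4}\Big(\frac{2^s}{T}\Big)^{1/2}\le C\sqrt{\frac{a'-a}{T}}.$$
Markov's inequality and a union over cells bound the expected irregular fraction by $C\Delta^{-1}\Delta^2\Delta^{-1/2}=C\sqrt\Delta$.

The set $U$ removed during a cell has at least $c\Delta d$ elements. At the start of the cell, part (ii) and (2) give $c\Delta^4|U|\le|w_U|^2\le C|U|M_{\mathcal C}^2$.

(v) The chaining bound on $[0,T]$, part (i) and the bound on $\|Z\|$ handle the last two conditions for sturdiness. For the first, take a $\Delta_0$-partition of all rounds, with $\Delta_0$ a small constant. By (iv) and Lemma 4, regular survivors have $S_j^r\ge x_0=c\Delta_0^2$ at every round. It remains to count the $j\in A_T$ with $x_0\le S_j^r\le b_r+s_0$ for some $r<T$.

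For such $j$ and $r$, Lemma 3(iv) gives $cn$ partners $l\in A_T\setminus\{j\}$ with $c\le|\langle z_l,\bar v^r(z_j)\rangle|\le C$. Fix $j$ and $l$, and let $\Theta$ be the set of rotation angles of this pair for which this situation occurs at some round.

From an angle in $\Theta$, rotate by a further $\varphi$ in the direction that lowers $S_j^r$. By (1), $(S_j^r)^2/2$ decreases by at least $c|\bar w||\varphi|-C\varphi^2$. Its excess over $b_r^2/2$ was at most $s_0|\bar w|$, and $|\bar w|\ge x_0$. So for $Cs_0\le|\varphi|\le cx_0$ the pair no longer survives, and the new angle is outside $\Theta$.

In any arc of length $cx_0$, the points of $\Theta$ with the same lowering direction therefore lie within $Cs_0$ of each other. Hence $\Theta$ has measure at most $Cs_0/x_0$. By (15), the expected number of such $j$ is at most $Cd\sqrt{s_0/x_0}$. Choose $\Delta_0$ and then $s_0$ small, and apply Markov's inequality. ∎

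### A.5. Proof of Lemma 6 (from Section 3.3)

Fix the sample, the set $A$, and a threshold $b\in d^{-1}\mathbb Z\cap(0,C]$. Let $\lambda$ be the critical level for $b$. On the convex set where $K_A-zz^\top/d\succeq2c_0I$ and $|w(z)|\le C$, put
$$\omega(z)=w(z+\lambda(z)u)\in[0,b].$$
Then $\sigma(z)\ge b$ exactly when $w(z)\ge\omega(z)$. By (5), $\omega$ is $C/\sqrt d$-Lipschitz. Extend it to $\mathbb R^n$ with the same range and Lipschitz constant.

When all means are zero, given $\Gamma=Z_AZ_A^\top$ we have $Z_A=\Gamma^{1/2}O$, where $O$ is uniform among matrices with orthonormal rows. A function of $O$ that is $1$-Lipschitz in the Frobenius norm exceeds its mean by $y$ with probability at most $e^{-c|A|y^2}$ [12, Theorem 5.17].

Let $\tilde b$ be the common conditional mean of the variables $\omega(\pm z_j)$. Each has variance at most $C/d$. Hence
$$\Big\{\sum_{j\in A,\ \pm}\big(\omega(\pm z_j)-\tilde b\big)^2\Big\}^{1/2}$$
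has bounded mean, and it is $C$-Lipschitz in $O$. For any $C'$, it is bounded by a constant outside an event of probability $e^{-C'd}$. This allows for (15) and a union over $A$ and $b$.

Thus at most $C/x^2$ features have $|\omega(\pm z_j)-\tilde b|>x/2$. Rounding $b_r$ to the grid changes $\omega$ by $O(1/d)$. Features with $|w_j|>C$ are retained and satisfy the conclusion directly. ∎

### A.6. Proof of Lemma 7 (from Section 4)

Fix $B,U,J,\mathcal M,\mathcal O$, the run, and a candidate $A_*$, disjoint from $J$, for its active set at round $\min\mathcal O$. Continuing the algorithm from $A_*$ gives vectors $v^r$, $r\in\mathcal O$, that depend only on $Z_{A_*}$.

Let $\mathcal V\subset\mathbb R^{\mathcal M}$ be spanned by the restrictions to $\mathcal M$ of $\mathbf 1$, of the $z_l$ with $l\in U$, and of the $K_Bv^r$ with $r\in\mathcal O$. This space is independent of $Z_J$. Its orthogonal complement in $\mathbb R^{\mathcal M}$ has dimension at least $|J|+c_1n$.

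Apply (14) to the projection of $Z_J$ on $\mathcal V^\perp$, with a union bound over the at most $C^d$ choices. With high probability, for every $g$ there is $y\in\mathcal V^\perp$ with $Z_J^\top y=-\sqrt d\,g$ and $|y|\le C|g|$.

Put $\xi=K_By$. It is orthogonal to the required $v^r$. On $\mathcal M$, the margin equations read
$$K_B\alpha(A)=\mathbf 1-Z_{U\cup J}\,w_{U\cup J}(A)/\sqrt d.$$
Taking the inner product with $y$ proves the lemma. ∎

### A.7. Proof of Lemma 8 (from Section 4)

All vectors refer to run 1. Let $H=\max(1,\lfloor c_2T\rfloor)$, for a small dyadic constant $c_2$. We first construct, for each $1\le q\le T$, a vector $\zeta_q$ with $|\zeta_q|\le C$ and
$$|\langle\zeta_q,v^r\rangle|\le d^{-1/5}\quad(r\ge q),\qquad \langle\zeta_q,v^r\rangle\ge c\Big(\frac{q-r}{T}\Big)^5-d^{-1/5}\quad(q-H\le r<q).\tag{16}$$
We use Lemma 7 with $U=\emptyset$. For $\mathcal O$ we take at most $\sqrt d+2$ evenly spaced rounds of $[q,T]$, including $q$. The first bound in (16) then follows from (2).

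If $H=1$, then $T$ is bounded. Take $J\subset A_{q-1}\setminus A_q$ with $cd\le|J|\le c_1n$, and put $B=A_{q-1}\setminus J$ and $g=w_J^{q-1}/\sqrt d$. Lemmas 3(i) and 5(ii) give the second bound.

If $H>1$, take $B=A_q$, $J=A_{\max(0,q-H)}\setminus A_q$ and $g=Z_J^\top v^q/\sqrt d$. For each dyadic $x\in[d^{-1/2},c_2]$, consider the rounds with $(q-r)/T\in(x/2,x]$. Choose a net of at most $x^{-11}+1$ of them that comes within $x^{12}T$ of each. The sum of $x\log^2(1/x)$ over these $x$ is small, so (6) gives $5c_1n$ margin points common to all the nets. At a net round, Lemmas 7, 3(ii) and 5(ii) give
$$\langle\zeta_q,v^r\rangle\ge|w_J^r|^2/d\ge cx^5.$$
By (2), the error at the other rounds of that range is at most $Cx^6$. The remaining rounds are within $2T/\sqrt d$ of $q$ and are covered by (2) directly. This proves (16).

We now combine these vectors, working backward in time. Note that $hT<\ell+1\le H$.

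1. Start with $-Ch^{-5}\zeta_{r_0+\ell+1}$. Its value at $r_0$ is at most $-2$, and its values after $r_0+\ell$ are negligible.
2. If $r_0\ge1$, add $C'h^{-10}\zeta_{r_0}$. This makes the values on $[r_0-H,r_0-\ell-1]$ nonnegative.
3. For $i=1,2,\dots$, while earlier rounds remain, put $q_i=r_0-i\lceil H/2\rceil$. The rounds from $q_i-H$ to $q_{i-1}-H-1$ lie at least $H/2$ before $q_i$, so $\zeta_{q_i}$ has value at least $c$ there. Add it with coefficient $C$ times the norm of the current sum.

By (16), each addition harms earlier requirements only through the error $d^{-1/5}$. The number of additions is bounded, so the coefficients sum to at most $Ch^{-10}$. The total error is at most $Ch^{-10}d^{-1/5}\le h$. Dividing the resulting vector by $h$ proves the lemma. ∎

### A.8. Proof of Lemma 9 (from Section 4)

Write $z=z_j$, $y=2z+\vartheta$ and $\Gamma_-=\Gamma-zz^\top$. On $\mathcal T$ we have $\Gamma_-\succeq cdI$, so $x_0=\vartheta^\top\Gamma_-^{-1}\vartheta\le CR^2/d$. The equation
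$$4x=(\vartheta+xy)^\top\Gamma_-^{-1}(\vartheta+xy)$$
has a root in $[0,x_0]$, since at $x_0$ its right side is at most $2x_0+Cx_0^2$. Take the smallest such root, and put
$$p=\tfrac12\Gamma_-^{-1}(\vartheta+xy),\qquad \Pi=I-yp^\top.$$
Then $p^\top\Gamma_-p=x$, and
$$\Pi\Gamma_-\Pi^\top=\Gamma_--\tfrac12(y\vartheta^\top+\vartheta y^\top)=\Gamma-(z+\vartheta)(z+\vartheta)^\top.$$
Define $z_l'=\Pi z_l$ for $l\in\mathcal B\setminus\{j\}$. This preserves $\Gamma$, and $a_l=\langle p,z_l\rangle$ satisfies $\sum_la_l^2=x\le CR^2/d$.

Suppose first that the means on $\mathcal B$ are zero, and condition on $\Gamma$ and $Z_{\mathcal B^c}$. The vector $\Gamma^{-1/2}z$ is distributed as the first $n$ coordinates of a uniform unit vector in $\mathbb R^{|\mathcal B|}$. So $z$ has density proportional to
$$(1-z^\top\Gamma^{-1}z)^{(|\mathcal B|-n-2)/2}.$$
Given $z$, the other columns have the unique law with Gram matrix $\Gamma_-$ that is invariant under rotations from the right. Multiplication by $\Pi$ carries this law to the corresponding law for $z+\vartheta$.

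The change of variables therefore costs only the ratio of the densities at $z+\vartheta$ and at $z$. On $\mathcal T$ we have $1-z^\top\Gamma^{-1}z\ge c$, so this ratio is at least $e^{-CR^2}$.

Nonzero means multiply the density by a constant times $\exp(\sum_l\mu_l\mathbf 1^\top z_l)$. The map changes this exponent by
$$\mu_j\mathbf 1^\top\vartheta-(\mathbf 1^\top y)\sum_{l\in\mathcal B\setminus\{j\}}\mu_la_l=O(R^2).$$
This proves the lemma. ∎
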